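\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\conf}[2]{\langle #1,#2\rangle}
\title{The Space Cost of Thread-Modular Proofs\\ of Pointer Race Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pointer race freedom can be checked under garbage collection, where thread-modular analyses work well.
We determine the limits of such a check on a basic reclamation task:
$n$ non-blocking readers access a cell by a plain dereference, and the cell has to be freed afterwards.
A proof of width $k\le n$ correlates at most $k$ threads and considers one interfering thread at a time.
There are two main results.
(1)~Every program for the task whose pointer race freedom has a proof of width $k$ uses $\Omega(\frac nk\log(k+1))$ bits of shared state, shared auxiliary state included.
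Thread-local state is unrestricted.
(2)~The bound is attained for every $k$.
Race freedom itself needs only $O(\log n)$ bits, so provability at a fixed width costs exponentially more space.
If the readers only read the cell and only strong pointer races are forbidden, three shared states and width one suffice.
\end{abstract}

\section{Introduction}

A concurrent program that frees its own memory is harder to verify than one that relies on a garbage collector.
Haziza, Hol\'ik, Meyer, and Wolff~\cite{HHMW} trace the difference to \emph{pointer races}, uses of a pointer whose cell has been freed.
They show that pointer race free (PRF) programs can be verified under garbage collection, and that PRF can be checked there as well.
They develop a similar theory for strong pointer race freedom (SPRF), which tolerates, among other things, a racy read whose result is discarded.
The application is thread-modular analysis.
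On their benchmarks, states of single threads with ownership information replace the states of pairs of threads that were needed before.

This paper asks how far that approach can be pushed.
The reduction removes re-allocation, but it leaves the analysis with the obligation to exclude races.
When the analysis raises a false alarm, one may correlate more threads, add auxiliary variables, or change the program.
For a basic reclamation task, we determine up to a constant factor what all three remedies can achieve together.

\begin{example}\label{ex:counter}
There are $n$ readers and one revoker, each with a local pointer \texttt{ptr} to a cell $a$.
The readers want the content of $a$ and the revoker wants $a$ to be freed.
A reference counter solves the problem:
\begin{verbatim}
reader:   atomic { if (closed) return gone; count++; }
          v := ptr.data;
          atomic { count--; last := closed && count = 0; }
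          if (last) free(ptr);
          return v;
revoker:  atomic { closed := true; last := (count = 0); }
          if (last) free(ptr);
\end{verbatim}
The program is PRF and uses $O(\log n)$ shared bits.
Yet an analysis that correlates $k<n$ threads cannot confirm PRF.
Any $k$ readers can be about to read $a$ while \texttt{count} is $k$.
The analysis therefore has to allow $k+1$ such readers with the same count.
If $k$ of them finish and the revoker runs, the remaining reader is racy.
\qed
\end{example}

Failures of this kind are known for particular counter programs~\cite{HMP}.
One repair is to split the readers into groups of size $k$ and to count each group separately.
This takes about $\frac nk\log k$ bits.
A better program might regroup the readers as they leave, hash their identifiers, or let each thread remember its entire history.
We show that no such program saves more than a constant factor.

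The argument starts from an observation about proofs.
Once a reader $j$ has finished, the proof has to refute that $j$ is still about to access $a$.
It can do so only by pointing to a \emph{witness}, a set of at most $k$ unfinished readers that is incompatible with $j$.
A counting argument then gives $\Omega(n/k)$ bits.
The logarithmic factor is harder, because witnesses may be chosen anew in every state.
We use interference freedom to show that they are nevertheless predictable a short time ahead.
This forces the shared state to carry about as much information as the group counters do.

\paragraph*{Contributions}
We formalize the task of Example~\ref{ex:counter} as \emph{revocation}.
Readers may not wait for other threads, and their access to $a$ is an unconditional dereference of a local pointer.
All other steps may be arbitrary atomic operations.
\emph{Space} is the number of bits of shared state, including shared auxiliary state.
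Let $1\le k\le n$.
\begin{itemize}
\item[(1)] We give a lower bound for all revocation programs (Theorem~\ref{thm:lower}).
\begin{itemize}
\item[(1.1)] A proof of PRF of width $k$ requires space $\Omega(\frac nk\log(k+1))$.
\item[(1.2)] Width two, which covers single threads with ownership as well as pairs of threads, requires space at least $0.47n$.
\end{itemize}
\item[(2)] We match (1.1) for every $k$ by a wait-free program (Theorem~\ref{thm:upper}).
\item[(3)] We separate the two notions of race in~\cite{HHMW}.
For read accesses, SPRF is provable at width one with three shared states.
For write accesses, the lower bound holds for SPRF, too (Proposition~\ref{prop:sprf}).
\end{itemize}

\paragraph{Related Work}
The closest work on proofs is by Hoenicke, Majumdar, and Podelski~\cite{HMP}, from whom we take the notion of width.
They show that the resulting hierarchy is strict, and that a simple counter program has no proof at any level unless auxiliary variables are added.
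These results concern given programs.
Ours ranges over all programs for a task and all auxiliary variables, and gives a tight trade-off.
It does not apply to counting arguments~\cite{FKiP,BCOP}, or to reductions that discard interleavings by commutativity~\cite{FKlP}.
It quantifies what one pays for doing without them.

Meyer and Wolff extend the reductions of~\cite{HHMW} to data structures that use a reclamation library, and verify the library separately~\cite{MW19,MW20}.
Dereferencing a freed cell remains a race in their work, and it is the only race our lower bound uses.
A more liberal treatment of pointer comparisons therefore does not affect the bound.
The lower bounds for ABA detection~\cite{AW} and the ERA theorem~\cite{SP} limit what correct algorithms can do.
In our setting a small correct algorithm exists, and the cost is due to the proof.

The $\Omega(n/k)$ part of our bound is a variant of classical arguments for depth-three circuits~\cite{HJP,PPZ}.
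Counting in groups is the textbook construction of such circuits for majority.
Lecomte, Ramakrishnan, and Tan~\cite{LRT} prove an $\Omega(\frac nk\log k)$ bound for majority, for $k\le n^{1-\varepsilon}$, when each bit of information depends on $k$ inputs fixed in advance.
Shared states obey no such restriction.
Nor can one expect the logarithm from general circuit bounds: Lecomte and Ramakrishnan~\cite{LR} recently ruled out the corresponding $2^{\Omega(\sqrt{n\log n})}$ bound for majority in depth three.
Our new ingredient, Lemma~\ref{lem:predict}, rests on the fact that a proof is closed under program steps.

\section{Programs and Thread-Modular Proofs}\label{sec:model}

\subsubsection*{Programs}
A \emph{program} has a finite set of threads, a set of shared states, and for each thread $t$ a set of local states and a step relation $(g,\ell)\to_t(g',\ell')$.
The sets of states may be infinite.
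A \emph{configuration} consists of a shared state and of local states for some of the threads, which are called \emph{present}.
A step of a present thread changes the shared state and its own local state, and nothing else.
There is an initial configuration in which all threads are present.
The \emph{space} of a program is the binary logarithm of the number of shared states in the configurations reachable from it.

A heap-manipulating program under the garbage-collected semantics of~\cite{HHMW}, where addresses are never re-allocated, takes this form as follows.
Each thread draws fresh addresses from its own supply.
A cell is private until it is \emph{published}, that is, until it first becomes reachable from a shared variable or from a published cell.
A local state holds the control location, the local variables, the address supply, and the private cells.
The shared state holds the shared variables and the published cells that have not been freed.
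Reading a freed cell yields an arbitrary value.
Since a pointer is invalid precisely if its cell has been freed, the validity of a thread's pointers can be read off its local state and the shared state.
A configuration is \emph{racy} if the next step of a present thread dereferences, frees, or compares an invalid pointer.

Auxiliary variables are treated as part of the program.
Local ones, such as the complete history of a thread, cost nothing.
Shared ones count towards the space.
So do the contents of freed cells, should a proof wish to refer to them.

\subsubsection*{Proofs}
A \emph{restriction} of a configuration drops some of the present threads.

\begin{definition}[Proof of Width $k$]\label{def:proof}
A \textbf{proof of PRF of width $k$} is a set $I$ of configurations such that
\begin{itemize}
\item[(P1)] a configuration is in $I$ iff all its restrictions to at most $k$ threads are in $I$,
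\item[(P2)] $I$ contains the initial configuration and is closed under steps, and
\item[(P3)] no configuration in $I$ is racy.
\end{itemize}
\end{definition}

By (P1), $I$ is closed under restriction, and closure under steps only has to be checked on configurations with at most $k+1$ threads.
These checks are the sequential and the interference steps of a thread-modular analysis.
If such an analysis over states of $k$ threads succeeds, the concretization of its fixed point is a proof of width $k$.
Ownership says that no thread points to a private cell of another.
This constrains two threads at a time, so single-thread states with ownership yield proofs of width two.

We do not require $I$ to be symmetric in the threads, or expressible in any logic.
We do require (P2) for configurations in which threads are absent.
This is what makes a proof modular: an invariant that is inductive only when all threads are inspected together is not covered.

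\subsubsection*{Revocation}
Fix a set $R$ of $n$ readers, a revoker, and a cell $a$ that is published from the start.
An \emph{access state} is a local state of a reader whose next command is an unconditional dereference of a local pointer to $a$.
In particular, the dereference is not fused with a test of the shared state.

\begin{definition}[Revocation]\label{def:revocation}
A \textbf{revocation program} satisfies the following.
\begin{itemize}
\item[(R1)] From every reachable configuration, each reader can terminate by running alone.
\item[(R2)] A reader that terminates before the revoker has moved has been in an access state.
\item[(R3)] From every reachable configuration in which all readers have terminated and the revoker has not moved, the revoker can run alone to a configuration in which $a$ is freed.
\end{itemize}
\end{definition}

These requirements are weak.
They are met by any reclamation scheme in which threads protect and release a cell without waiting, and in which a thread running alone can get an unprotected cell freed.

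\section{The Cost of Pointer Race Freedom}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $c>0$ such that, for all $1\le k\le n$, every revocation program with $n$ readers and a proof of PRF of width $k$ has space at least
\[
c\cdot\frac nk\,\log_2(k+1).
\]
The space is at least $n$ if $k=1$, and at least $0.47n$ if $k=2$.
\end{theorem}

We first turn a proof into a combinatorial object, then derive the bound $\Omega(n/k)$, and finally add the logarithm.
No attempt is made to optimize $c$.
For the whole section, fix a revocation program and a proof $I$ of width $k$.

\subsection{Witnesses}

Run the readers one after the other, stopping each when it first enters an access state.
This is possible by (R1) and (R2).
We say that the readers are now \emph{parked}, and write $\ell_i$ for the local state of reader $i$.

A \emph{schedule} $\sigma$ is a sequence of distinct readers.
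Starting from the parked configuration, the readers in $\sigma$ \emph{leave} in this order, each by a terminating run of its own.
We fix these runs by induction on $\sigma$.
Let $g(\sigma)$ be the resulting shared state, and let $B(\sigma)$ be the set of readers that are still parked.
For $E\subseteq B(\sigma)$, the schedule $\sigma.E$ appends the readers in $E$ in some fixed order.
Let $G$ be the finite set of all $g(\sigma)$.
The space is at least $\log_2|G|$.

For $\gamma\in G$ and $A\subseteq R$, let $\conf\gamma A$ be the configuration with shared state $\gamma$, the revoker in its initial state, each $i\in A$ in state $\ell_i$, and all other readers absent.
It need not be a restriction of a reachable configuration.

\begin{definition}[Witness]
A set $A\subseteq R$ is \textbf{excluded} at $\gamma$ if $\conf\gamma A\notin I$.
It \textbf{blocks} reader $j$ at $\gamma$ if $A\cup\{j\}$ is excluded at $\gamma$.
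For $j\notin B(\sigma)$, a \textbf{witness} for $j$ after $\sigma$ is a set $S\subseteq B(\sigma)$ with $|S|\le k$ that blocks $j$ at $g(\sigma)$.
\end{definition}

The next lemma contains everything we use about the program and its proof.

\begin{lemma}\label{lem:basic}
For all $\gamma\in G$, all schedules $\sigma$, and all $A\subseteq R$:
\begin{itemize}
\item[(i)] $A$ is excluded at $\gamma$ iff some subset of size at most $k$ is excluded at $\gamma$.
\item[(ii)] $B(\sigma)$ is not excluded at $g(\sigma)$.
\item[(iii)] Every $j\notin B(\sigma)$ has a witness after $\sigma$.
\item[(iv)] Let $j\notin B(\sigma)$ and $E\subseteq B(\sigma)$.
If $S'$ is a witness for $j$ after $\sigma.E$, then $S'\cup E$ contains a witness for $j$ after $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (i) follows from (P1).
For (ii), note that $\conf{g(\sigma)}{B(\sigma)}$ is a restriction of a reachable configuration.

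For (iii), suppose that $\conf{g(\sigma)}{B(\sigma)\cup\{j\}}\in I$.
In the real computation, the readers in $B(\sigma)$ can leave, and by (R3) the revoker can then run until $a$ is freed.
None of these steps involves a reader from $\sigma$, so they can also be taken from $\conf{g(\sigma)}{B(\sigma)\cup\{j\}}$.
They lead to a configuration in $I$ where $a$ is freed and $j$ is in an access state, contradicting (P3).
So $B(\sigma)$ blocks $j$, and (i) yields a witness.

For (iv), suppose that $\conf{g(\sigma)}{S'\cup E\cup\{j\}}\in I$.
Let the readers in $E$ leave and then drop them.
As $E$ is disjoint from $S'\cup\{j\}$, this gives $\conf{g(\sigma.E)}{S'\cup\{j\}}\in I$, a contradiction.
So $S'\cup E$ blocks $j$ at $g(\sigma)$, and (i) again yields a witness.
\qed
\end{proof}

By (i), every superset of a set that blocks $j$ also blocks $j$.

\subsection{Witnesses Are Fragile}

A \emph{$p$-random} subset of a set contains each element independently with probability $p$.
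Let $K(\gamma,A)$ be the set of readers that $A$ blocks at $\gamma$.
If there are few shared states, then ignoring a small random set of parked readers destroys all witnesses for most $j$.
Later we need this even when a small set $H$ of readers is spared.

\begin{lemma}[Fragility]\label{lem:fragile}
Let $0<p,\theta\le\frac12$.
Let $B$ be a $p$-random subset of $R$, jointly distributed with $g\in G$ and $H\subseteq R$, such that $B$ is never excluded at $g$ and always $|H|\le h$.
Given $(B,g,H)$, let $D$ be a $\theta$-random subset of $B\setminus H$.
Then
\[
\Ex\,|K(g,B\setminus D)|\ \le\ \frac{\ln|G|}{p\theta}+\frac{2h}{p}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:proofs}.
The lemma gives a first bound for all widths.

\begin{proposition}\label{prop:linear}
We have $\ln|G|\ge n/(16k)$.
Moreover, $|G|\ge2^n$ if $k=1$, and $|G|\ge2^{0.47n}$ if $k=2$.
\end{proposition}

\begin{proof}
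Let a $\frac12$-random set of readers leave.
Apply Lemma~\ref{lem:fragile} to the parked readers and the resulting shared state, with $H=\emptyset$ and $\theta=1/(2k)$.
A reader $j$ has left with probability $\frac12$.
In this case it has a witness, which $D$ misses with probability at least $1-k\theta=\frac12$.
Hence $n/4\le4k\ln|G|$.

By Lemma~\ref{lem:basic}(ii) and~(iii), each of the $2^n$ subsets of $R$ is a maximal non-excluded set at some $\gamma\in G$.
For $k=1$, there is only one such set per $\gamma$.
For $k=2$, these sets are the maximal independent sets of a graph with at most $n$ vertices.
There are at most $3^{n/3}<2^{0.53n}$ of them~\cite{MM}.
\qed
\end{proof}

\subsection{Witnesses Are Predictable}

By Lemma~\ref{lem:basic}(iv), a later witness gives rise to an earlier one.
We need the opposite direction: a set $N$, chosen now, that is still useful after more readers have left.
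A proof may abandon any particular witness, so we ask for less.
We choose $N$ at random and test it on a sparse random set $X$ of parked readers.
The test is passed if the members of $X$ outside $N$ are not needed to block $j$.
The following lemma charges failed tests to a bounded potential.

\begin{lemma}[Prediction]\label{lem:predict}
Let $0<\rho\le\frac12$ with $k\rho^2\le\frac12$.
For all schedules $\sigma$ and all $j\notin B(\sigma)$, there are a distribution $\mu_{\sigma,j}$ on the witnesses for $j$ after $\sigma$ and a number $\Psi(\sigma,j)\in[0,2k\rho]$ with the following property.
Let $E$ be a $\rho$-random subset of $B(\sigma)$, let $X$ be a $\rho$-random subset of $B(\sigma.E)$, and let $N\sim\mu_{\sigma,j}$ be independent of $(E,X)$.
Then
\begin{multline*}
\Pr\big[\,B(\sigma.E)\setminus(X\setminus N)\text{ does not block $j$ at }g(\sigma.E)\,\big]\\
\le\ \Ex\,\Psi(\sigma.E,j)-\Psi(\sigma,j)+4k\rho^2.
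\end{multline*}
\end{lemma}

The distribution $\mu_{\sigma,j}$ is the one that makes a random set with $N$ removed look as much like a random set as possible.
The potential is the remaining relative entropy.
The proof is in Appendix~\ref{app:proofs}.

We need two standard tools.
The first is Finner's inequality~\cite{Finner}.
Let $Y_j\ge0$ be finitely many functions of finitely many independent random variables, and let each variable be an argument of at most $\Delta\ge1$ of the functions.
Then
\begin{equation}\label{eq:finner}
\Ex\prod_jY_j\ \le\ \prod_j\big(\Ex\,Y_j^{\Delta}\big)^{1/\Delta}.
\end{equation}
The second is the square-root bound on the influence of a monotone function.
Appendix~\ref{app:proofs} derives the form we use.

\begin{lemma}\label{lem:boundary}
Let $\mathcal U$ be an upward-closed family of subsets of a finite set $M$.
Let $Y$ be an $\alpha$-random subset of $M$ with $\frac13\le\alpha\le\frac12$.
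Obtain $Y'$ from $Y$ by deleting each element independently with probability $\lambda\le\frac12$.
Then $\Pr[Y\in\mathcal U,\ Y'\notin\mathcal U]\le2\lambda\sqrt{|M|}$.
\end{lemma}

Fragility and prediction together say that, for many $j$, the parked readers in a small set known in advance barely suffice to block $j$.
For a fixed shared state this is unlikely, by Lemma~\ref{lem:boundary}.
So there have to be many shared states.

\begin{proof}[of Theorem~\ref{thm:lower}]
By Proposition~\ref{prop:linear}, we may assume that $k$ exceeds a sufficiently large absolute constant.
We may also assume $\ln|G|\le\frac nk\ln k$.
Set
\[
\rho:=k^{-0.6},\quad \lambda:=k^{-0.3},\quad \beta:=k^{0.1},\quad \Delta:=64k,\quad T:=\lfloor1/(2\rho)\rfloor\ge1/(4\rho).
\]

\smallskip\noindent\emph{Step 1: Choosing a round.}
Let $\sigma_0$ be the schedule in which a $\frac12$-random set $J\subseteq R$ leaves.
For $0\le t<T$, let $\sigma_{t+1}:=\sigma_t.E_t$, where $E_t$ is a $\rho$-random subset of $B(\sigma_t)$.
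For $t\le T$, the set $B(\sigma_t)$ is a $p_t$-random subset of $R$ with $p_t=\frac12(1-\rho)^t\in[\frac14,\frac12]$.

Apply Lemma~\ref{lem:predict} to $\sigma_t$ and $j$, for all $t<T$ and $j\in J$, and add up.
The potentials telescope, so the expected total number of failed tests is at most $n(2k\rho+4k\rho^2T)$.
We can thus fix a round $t<T$ in which the expected number of $j\in J$ with a failed test is at most
\begin{equation}\label{eq:fail}
n\,(2k\rho/T+4k\rho^2)\ \le\ 12k\rho^2n\ =\ 12k^{-0.2}n.
\end{equation}
Write $\sigma:=\sigma_t$, $E:=E_t$, $B:=B(\sigma.E)$, and $g:=g(\sigma.E)$.
Let $X$ be a $\rho$-random subset of $B$.
Given $\sigma$, draw the sets $N_j\sim\mu_{\sigma,j}$ for $j\in J$ independently of $(E,X)$.

\smallskip\noindent\emph{Step 2: Many readers are critical.}
Let $H$ be the set of readers that lie in $N_j$ for more than $\Delta$ indices $j$.
Then $|H|\le nk/\Delta=n/64$.
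Let $D$ be a $\lambda$-random subset of $X\setminus H$.
Call $j\in J$ \emph{critical} if, at $g$,
\[
B\setminus(X\setminus N_j)\text{ blocks }j\qquad\text{and}\qquad B\setminus D\text{ does not block }j.
\]
Let $C$ be the number of critical readers.

Given $\sigma$, $E$, and the sets $N_j$, the set $D$ is a $\rho\lambda$-random subset of $B\setminus H$.
The same therefore holds given $(B,g,H)$.
Lemma~\ref{lem:fragile} with $p\ge\frac14$ and $\theta=k^{-0.9}$ yields
\[
\Ex\,|K(g,B\setminus D)|\ \le\ 4k^{0.9}\ln|G|+\frac n8\ \le\ 4nk^{-0.1}\ln k+\frac n8.
\]
Together with $\Ex|J|=n/2$ and~\eqref{eq:fail}, we get for large $k$
\begin{equation}\label{eq:many}
\Ex\,C\ \ge\ n\Big(\frac12-12k^{-0.2}-4k^{-0.1}\ln k-\frac18\Big)\ \ge\ \frac n4.
\end{equation}

\smallskip\noindent\emph{Step 3: Localizing.}
Let $U:=E\cup X$ and condition on
\[
Z:=\big(J,\ \sigma,\ (N_j)_{j\in J},\ U,\ X\cap H\big).
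\]
Given $Z$, each reader in $U\setminus H$ belongs to $X$ with probability $\alpha:=\frac{1-\rho}{2-\rho}\in[\frac13,\frac12]$, and in that case to $D$ with probability $\lambda$.
These choices are independent across readers.
Moreover, $Z$ determines the sets
\[
F:=(B(\sigma)\setminus U)\cup(X\cap H)\qquad\text{and}\qquad M_j:=(N_j\cap U)\setminus H.
\]
For a fixed $\gamma\in G$, let $Q_{\gamma,j}$ be the event that, at $\gamma$,
\[
F\cup(X\cap M_j)\text{ blocks }j\qquad\text{and}\qquad F\cup((X\setminus D)\cap M_j)\text{ does not block }j.
\]
Since $B=(B(\sigma)\setminus U)\cup X$ and $D\subseteq X\setminus H$, we have
\[
B\setminus(X\setminus N_j)\subseteq F\cup(X\cap M_j)\qquad\text{and}\qquad F\cup((X\setminus D)\cap M_j)\subseteq B\setminus D.
\]
So $Q_{g,j}$ holds for every critical $j$.
With $C_\gamma:=\sum_{j\in J}\ind{Q_{\gamma,j}}$, this means $C\le\max_\gamma C_\gamma$.

\smallskip\noindent\emph{Step 4: Counting shared states.}
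Given $Z$, the event $Q_{\gamma,j}$ only depends on the choices for the readers in $M_j$.
Lemma~\ref{lem:boundary} gives $\Pr[Q_{\gamma,j}\mid Z]\le2\lambda\sqrt{|M_j|}$.
By the definition of $H$, each reader lies in $M_j$ for at most $\Delta$ indices $j$.
Inequality~\eqref{eq:finner} with $Y_j=\beta^{\ind{Q_{\gamma,j}}/\Delta}$ yields
\[
\Ex\big[\beta^{C_\gamma/\Delta}\mid Z\big]
\ \le\ \prod_{j\in J}\big(1+\beta\Pr[Q_{\gamma,j}\mid Z]\big)^{1/\Delta}
\ \le\ \exp\Big(\frac{2\beta\lambda}{\Delta}\sum_{j\in J}\sqrt{|M_j|}\Big).
\]
As $\beta^{C/\Delta}\le\sum_{\gamma\in G}\beta^{C_\gamma/\Delta}$, Jensen's inequality gives
\[
\Ex[C\mid Z]\cdot\ln\beta\ \le\ \Delta\ln|G|+2\beta\lambda\sum_{j\in J}\sqrt{|M_j|}.
\]
Given $J$, $\sigma$, and $N_j$, each element of $N_j$ lies in $U$ with probability at most $2\rho$.
Hence the last term has expectation at most $2\beta\lambda n\sqrt{2k\rho}=2\sqrt2\,n\le3n$.
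Taking expectations and using~\eqref{eq:many}, we obtain
\[
\ln|G|\ \ge\ \frac{n}{64k}\Big(\frac{\ln k}{40}-3\Big).
\]
For large $k$, this is the claimed bound.
\qed
\end{proof}

\section{Attaining the Bound}\label{sec:upper}

We show that counting in groups is optimal.
Split $R$ into $m=\lceil n/k\rceil$ groups $R_1,\dots,R_m$ of size at most $k$.
Program $P_k$ has a shared word $w_r=(b_r,c_r)$ for each group, consisting of a bit and a counter and initially $(0,0)$.
A further word $W$, initially \texttt{none}, names the thread that frees $a$.
\begin{verbatim}
reader in group r:
  1  atomic { if (b[r] = 1) return gone; c[r]++; }
  2  v := ptr.data;
  3  atomic { c[r]--; }
  4  collect(); return v;
revoker:
  5  for r = 1..m: atomic { b[r] := 1; }
  6  collect();
collect():
  7  for r = 1..m: if (w[r] != (1,0)) return;
  8  if (cas(W, none, myid))
  9     free(ptr);
\end{verbatim}

\begin{theorem}[Upper Bound]\label{thm:upper}
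For $1\le k\le n$, program $P_k$ is a wait-free revocation program of space $O(\frac nk\log(k+1))$ with a proof of PRF of width $k$.
It frees $a$ in every computation in which all threads terminate.
\end{theorem}

\begin{proof}
Wait-freedom and (R2) are clear from the code.
Consider a computation in which all threads terminate, and in it the last step that changes some $w_r$.
After this step all words $w_r$ are $(1,0)$, so the thread that took it goes on to pass Line~7.
Hence some thread succeeds in Line~8 and frees $a$.
This also gives (R3).
There are at most $2(n+2)(2k+2)^m$ reachable shared states.
The space bound follows from $m\le2n/k$ and $n+1\le(k+1)^{n/k}$.

Let $I$ be the set of configurations that satisfy the following.
\begin{itemize}
\item[(I1)] For each $r$, the number of present readers from $R_r$ at Line~2 or~3 is at most $c_r$.
\item[(I2)] If a present thread is in \texttt{collect} and has passed the test of $w_r$, then $w_r=(1,0)$.
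\item[(I3)] If a present thread $t$ is at Line~9, then $W=t$ and $a$ is not freed.
\item[(I4)] If $a$ is freed, then $W\ne\mathtt{none}$ and $w_r=(1,0)$ for all $r$.
\end{itemize}
Each instance of a condition mentions at most $k$ threads, so (P1) holds.
The initial configuration is in $I$.

We check closure under steps.
Lines~1 and~3 change both sides of (I1) by the same amount.
A word with value $(1,0)$ never changes, because Line~1 returns, Line~5 has no effect, and Line~3 is ruled out by (I1).
So (I2) is preserved.
When a thread enters Line~9, $W$ was \texttt{none}.
Then $a$ is not freed by (I4), and no other present thread is at Line~9 by (I3).
When a thread executes Line~9, it is the only present thread there by (I3), and (I2) and (I3) establish the conclusion of (I4).
Since $W$ does not change once it is set, (I3) and (I4) are preserved.

Pointers are only used in Lines~2 and~9.
At Line~2, cell $a$ is not freed by (I1) and (I4).
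At Line~9, it is not freed by (I3).
This is (P3).
\qed
\end{proof}

Each atomic block of $P_k$ works on a single word that changes at most $2k+1$ times.
It can thus be replaced by a compare-and-swap loop without losing wait-freedom.

The two theorems also settle what it takes to verify a plain reference counter such as $P_n$.

\begin{corollary}\label{cor:counter}
(i) Proofs of PRF for a family of revocation programs of space $O(\log n)$ have width $\Omega(n)$.
(ii) For $1\le k\le n$, the least space of an extension of $P_n$ by auxiliary variables that has a proof of PRF of width $k$ is $\Theta(\frac nk\log(k+1))$.
\end{corollary}

\begin{proof}
For (i) and large $n$, Theorem~\ref{thm:lower} first gives $k\ge\sqrt n$, and then $n/k=O(1)$.
The lower bound in (ii) is Theorem~\ref{thm:lower}.
For the upper bound, give each group of $k$ readers an auxiliary counter that is updated in Lines~1 and~3.
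State (I1) for these counters, and add that their sum is the real counter.
\qed
\end{proof}

\section{Strong Pointer Race Freedom}

Under SPRF~\cite{HHMW}, it is still an error to write or free through an invalid pointer.
Reading through one is tolerated, provided the value obtained is never compared or dereferenced.
Proofs of SPRF are defined as in Definition~\ref{def:proof}, with this notion of error in (P3) and with a mark on the values obtained by racy reads.
Whether the relaxation helps depends on the kind of access.

\begin{proposition}\label{prop:sprf}
(i) If the readers only read $a$, then for every $n$ there is a wait-free revocation program with three shared states and a proof of SPRF of width one.
The proof also shows that every datum returned is the original content of $a$.
(ii) If the command in every access state writes to $a$, then Theorem~\ref{thm:lower} holds for proofs of SPRF.
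\end{proposition}

\begin{proof}
For (i), we use the familiar pattern of reading first and validating afterwards.
The flag is initially false.
\begin{verbatim}
reader:   v := ptr.data; if (closed) return gone; return v;
revoker:  closed := true; free(ptr);
\end{verbatim}
The three shared states are open, closed, and closed with $a$ freed.
The invariant has three parts.
First, $a$ holds its original content unless it is freed, and it is freed only if \texttt{closed} is set.
Second, $a$ is not freed while the revoker has not finished, and \texttt{closed} is set once the revoker has moved.
Third, a reader that has done its read holds the original, unmarked content if \texttt{closed} is false or if it has passed its test.
Each part mentions at most one thread.
As \texttt{closed} is never reset, their conjunction is closed under steps.
It excludes strong pointer races and wrong results.

For (ii), the only use of (P3) in Section~\ref{sec:lower} is in Lemma~\ref{lem:basic}(iii).
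There, a reader is in an access state while $a$ is freed.
If the access is a write, this is a strong pointer race.
\qed
\end{proof}

\section{Conclusion}

Passing to garbage collection removes re-allocation from the verification problem, but not the need to correlate threads.
For revocation among $n$ readers, a proof of pointer race freedom of width $k$ costs $\Theta(\frac nk\log(k+1))$ shared bits with the best choice of program and auxiliary variables.
At a fixed width, the shared state has to grow linearly with the number of threads.
With logarithmic space, the proof has to correlate a constant fraction of them.
Tolerating discarded reads, as strong pointer race freedom does, removes this cost for threads that read the cell and leaves it in place for threads that write to it.

\begin{thebibliography}{99}
\bibitem{AW} Z.~Aghazadeh and P.~Woelfel. On the time and space complexity of ABA prevention and detection. In \emph{PODC}, 2015.
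\bibitem{BCOP} R.~Bornat, C.~Calcagno, P.~O'Hearn, and M.~Parkinson. Permission accounting in separation logic. In \emph{POPL}, 2005.
\bibitem{Csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3(1), 1975.
\bibitem{FKiP} A.~Farzan, Z.~Kincaid, and A.~Podelski. Proofs that count. In \emph{POPL}, 2014.
\bibitem{FKlP} A.~Farzan, D.~Klumpp, and A.~Podelski. Commutativity simplifies proofs of parameterized programs. In \emph{POPL}, 2024. arXiv:2311.02673.
\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20(4), 1992.
\bibitem{HJP} J.~H{\aa}stad, S.~Jukna, and P.~Pudl\'ak. Top-down lower bounds for depth-three circuits. \emph{Comput. Complexity}, 5, 1995.
\bibitem{HHMW} F.~Haziza, L.~Hol\'ik, R.~Meyer, and S.~Wolff. Pointer race freedom. In \emph{VMCAI}, 2016. arXiv:1511.00184.
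\bibitem{HMP} J.~Hoenicke, R.~Majumdar, and A.~Podelski. Thread modularity at many levels: a pearl in compositional verification. In \emph{POPL}, 2017.
\bibitem{LR} V.~Lecomte and P.~Ramakrishnan. Optimal shallow circuits for majority. arXiv:2609.34029, 2026.
\bibitem{LRT} V.~Lecomte, P.~Ramakrishnan, and L.-Y.~Tan. The composition complexity of majority. In \emph{CCC}, 2022. arXiv:2205.02374.
\bibitem{MW19} R.~Meyer and S.~Wolff. Decoupling lock-free data structures from memory reclamation for static analysis. In \emph{POPL}, 2019.
\bibitem{MW20} R.~Meyer and S.~Wolff. Pointer life cycle types for lock-free data structures with memory reclamation. In \emph{POPL}, 2020.
\bibitem{MM} J.~W.~Moon and L.~Moser. On cliques in graphs. \emph{Israel J. Math.}, 3, 1965.
\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak, and F.~Zane. Satisfiability coding lemma. In \emph{FOCS}, 1997.
\bibitem{SP} G.~Sheffi and E.~Petrank. The ERA theorem for safe memory reclamation. In \emph{PODC}, 2023. arXiv:2211.04351.
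\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:lower}}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:fragile}]
Let $\Pr_0$ and $\Ex_0$ refer to the experiment in which $D$ is a $\theta$-random subset of all of $B$.
For $d\subseteq b\subseteq R$, we have
\begin{align*}
\Pr[B=b,D=d]&\le\Pr[B=b]\ \theta^{|d|}(1-\theta)^{|b|-|d|-h}\\
&\le e^{2\theta h}\ {\Pr}_0[B=b,D=d].
\end{align*}
Write $K_\gamma:=K(\gamma,B\setminus D)$.
Since $B$ is not excluded at $g$, we always have $K_g\cap B=\emptyset$.
Therefore
\[
\Ex\,e^{p\theta|K_g|}\ \le\ e^{2\theta h}\sum_{\gamma\in G}\Ex_0\Big[e^{p\theta|K_\gamma|}\ \ind{K_\gamma\cap B=\emptyset}\Big].
\]
Fix $\gamma$ and, under $\Pr_0$, condition on $B\setminus D$.
This determines $K_\gamma$.
Each reader outside $B\setminus D$ lies in $D$ independently with probability $p\theta/(1-p+p\theta)\ge p\theta$.
So $K_\gamma\cap B=\emptyset$ has conditional probability at most $e^{-p\theta|K_\gamma|}$, and each summand is at most~$1$.
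Jensen's inequality gives $p\theta\,\Ex|K_g|\le\ln|G|+2\theta h$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:predict}]
The construction is an information projection in the sense of Csisz\'ar~\cite{Csiszar}.

\smallskip\noindent\emph{The potential.}
Let $Y$ be a $\rho$-random subset of $B(\sigma)$.
For $S\subseteq B(\sigma)$, the law of $Y\setminus S$ has density
\[
f_S(y):=(1-\rho)^{-|S|}\ \ind{y\cap S=\emptyset}
\]
with respect to the law of $Y$.
For a distribution $\mu$ on the witnesses for $j$ after $\sigma$, let $f_\mu:=\sum_S\mu(S)f_S$.
By Lemma~\ref{lem:basic}(iii), these distributions form a non-empty compact set.
Let $\mu_{\sigma,j}$ minimize $\Ex[f_\mu(Y)\ln f_\mu(Y)]$, where $0\ln0=0$, and let $\Psi(\sigma,j)$ be the minimum.

Write $f$ for the minimizing density and $\Psi$ for $\Psi(\sigma,j)$.
We have $\Psi\ge0$ by Jensen's inequality, and $\Psi\le2k\rho$ because $f\le(1-\rho)^{-k}\le e^{2k\rho}$.
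Note that $y\subseteq y'$ implies $f(y)\ge f(y')$.

Let $S$ be any witness for $j$ after $\sigma$.
Along $(1-\varepsilon)f+\varepsilon f_S$, the right derivative of the objective at $\varepsilon=0$ is $\Ex[f_S(Y)\ln f(Y)]-\Psi$.
This is to be read as $-\infty$ if $f$ vanishes at a point where $f_S$ does not.
By minimality, the derivative is non-negative.
Hence
\begin{equation}\label{eq:optimal}
\Ex\,\ln f(Y\setminus S)\ \ge\ \Psi.
\end{equation}

\smallskip\noindent\emph{One round, for fixed $E$.}
Let $B':=B(\sigma.E)$, and let $\mu'$, $f'$, and $\Psi'$ be the minimizer, its density, and the potential for $\sigma.E$ and $j$.
We may take $X=Y\setminus E$.
Let $S'$ be a witness for $j$ after $\sigma.E$.
By Lemma~\ref{lem:basic}(iv), there is a witness $S\subseteq S'\cup E$ for $j$ after $\sigma$.
Then $X\setminus S'\subseteq Y\setminus S$, so~\eqref{eq:optimal} gives $\Ex\ln f(X\setminus S')\ge\Psi$.
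Averaging over $S'\sim\mu'$ yields
\begin{equation}\label{eq:cross}
\Ex[f'(X)\ln f(X)]\ \ge\ \Psi.
\end{equation}
In particular, $f$ is positive wherever $f'$ is.

Let $\mathcal D$ be the family of sets $y\subseteq B'$ for which $B'\setminus y$ blocks $j$ at $g(\sigma.E)$.
If $f'(y)>0$, then $y$ misses a witness for $j$ after $\sigma.E$, so $y\in\mathcal D$.
With $u\ge1+\ln u$ and~\eqref{eq:cross}, we obtain
\begin{align*}
\Ex\big[f(X)\,\ind{X\in\mathcal D}\big]
&\ge\Ex\Big[\ind{f'(X)>0}\ f'(X)\Big(1+\ln\frac{f(X)}{f'(X)}\Big)\Big]\\
&\ge1+\Psi-\Psi'.
\end{align*}
For fixed $N$, the law of $X\setminus N$ has density $(1-\rho)^{-|N\setminus E|}\,\ind{y\cap N=\emptyset}\le f_N(y)$ with respect to the law of $X$.
Moreover, $\Ex f_N(X)=(1-\rho)^{-|N\cap E|}$.
Averaging over $N\sim\mu_{\sigma,j}$ gives
\begin{align*}
\Pr[X\setminus N\notin\mathcal D]
&\le\Ex f(X)-\Ex\big[f(X)\,\ind{X\in\mathcal D}\big]\\
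&\le\Ex\,(1-\rho)^{-|N\cap E|}-1+\Psi'-\Psi.
\end{align*}

\smallskip\noindent\emph{Averaging over $E$.}
The set $E$ is $\rho$-random and independent of $N$, and $|N|\le k$.
Hence
\[
\Ex\,(1-\rho)^{-|N\cap E|}\ \le\ \Big(1+\frac{\rho^2}{1-\rho}\Big)^k\ \le\ e^{2k\rho^2}\ \le\ 1+4k\rho^2,
\]
where the last step uses $2k\rho^2\le1$.
The claim follows.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:boundary}]
Let $Y_u$ be a $u$-random subset of $M$ and let $\varphi(u):=\Pr[Y_u\in\mathcal U]$.
Since $\mathcal U$ is upward closed and $Y'\subseteq Y$, the probability in question is $\varphi(\alpha)-\varphi(\alpha(1-\lambda))$.
For $\frac16\le u\le\frac12$, differentiation and the Cauchy--Schwarz inequality give
\[
\varphi'(u)=\frac{\Ex\big[\ind{Y_u\in\mathcal U}\,(|Y_u|-u|M|)\big]}{u(1-u)}\ \le\ \sqrt{\frac{|M|}{u(1-u)}}\ \le\ 3\sqrt{|M|}.
\]
The interval $[\alpha(1-\lambda),\alpha]$ lies in this range and has length at most $\lambda/2$.
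\qed
\end{proof}

\end{document}
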